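# Dispatching to Parallel Servers Revisited

Claude

*Autonomous unpublished manuscript*

### An Elementary Solution of the Extended Poisson Equation

**Abstract.** Dispatching rules obtained by one step of policy iteration require the value function of each server. For a stable M/G/1-FCFS server, Bilenne extended the relevant Poisson equation to negative backlogs and described its solutions by Laplace transformation and complex analysis. Under the same growth condition on the cost, we derive his theorem from one elementary identity for the stationary waiting time. The identity is used twice: once to verify a solution, and once to show that the others differ from it by constants. The result covers all solutions that meet an integrability condition, which is implicit in the original proof and necessary for its conclusion. On negative backlogs we make the solution explicit and correct two details of the printed statement. We also give a short proof of Bilenne's convergence criterion for the Taylor series of entire costs.

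## I Introduction

A dispatcher in front of parallel first-come, first-served (FCFS) servers must decide where each arriving job should wait. If Poisson arrivals are split at random, the servers behave as independent M/G/1 queues. First-policy improvement replaces this random rule with one that compares the value functions of the queues. The analytical task is therefore to solve Poisson's equation for a single M/G/1 queue with a general cost $c$ on the waiting times.

The central result of Bilenne [3, Theorem 1] solves this equation after extending it to negative backlogs. The solutions are expressed through a *core function* $w$, whose derivative is $\frac{\lambda}{1-\rho}\mathbb E\,c(u+W)$. Here $\lambda$ is the arrival rate, $\rho<1$ is the load, and $W$ is the stationary waiting time. This note gives a simpler proof.

*Related work and our contribution.* On nonnegative backlogs, solution kernels were found by Glynn [7] and by Asmussen and Bladt [2]. Value functions for general costs are treated by Hyytiä, Righter, Virtamo and Viitasaari [10], and uniqueness for recurrent chains by Glynn and Meyn [9]. The shortest derivation of $w$ on the half-line that we know is that of Glynn, Jacobovic and Mandjes [8, Theorems 1 and 2]. It rests on a decomposition theorem for Lévy processes with secondary jumps, the PASTA theorem and the renewal-reward theorem. It computes one expected cost, and does not classify solutions or consider negative backlogs. The proof in [3] transforms the unknown solution, inserts the Pollaczek–Khintchine formula, separates the singularities and inverts. A further argument then handles the negative half-line.

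Our proof needs none of these tools. Its probabilistic inputs are Lindley's equation [12] and the lack of memory of the exponential law, which together give Lemma 1. That lemma is classical in substance: it is the Pollaczek–Khintchine, or Wiener–Hopf, identity written for arbitrary test functions. Treating Wiener–Hopf factors as operators is also standard; see [5], and see [11, Lemma 16] for a related identity for Lévy processes. Our contribution is the observation that this one identity gives both existence and uniqueness on the whole line.

*Outline.* Section II sets up the model. Section III states the theorem and compares it with the printed version. Section IV concerns Taylor series. The main proof is in Appendix A.

## II Preliminaries

### II.1 The M/G/1 server

Jobs arrive in a Poisson process of rate $\lambda>0$. As in [13], a job's service time is distributed as $X>0$ if it finds the server busy, and as $X_0>0$ otherwise. A job that finds backlog $u\ge0$ costs $c(u)$, where $c$ is a real Borel function.

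**Assumption 1 (Stability).** $\rho=\lambda\mathbb EX<1$ and $\mathbb EX_0<\infty$.

**Notation.** The stationary waiting time is $\tilde W$, and $W$ is its counterpart for the queue with $X_0$ replaced by $X$. The variable $T$ is exponential with rate $\lambda$. We take $W,X,X_0,T$ independent and put $\kappa=\lambda/(1-\rho)$. The stationarity of $W$ is Lindley's equation
$$
W\overset{d}{=}(W+X-T)^+ .\tag{L}
$$

**Assumption 2 (Cost integrability).** $\mathbb E|c(\tilde W)|<\infty$. We write $\bar c=\mathbb E\,c(\tilde W)$.

**Assumption 3 (Growth).** For some $\theta>0$, both $\mathbb Ee^{\theta W}$ and $\int_0^\infty e^{-\theta u}|c(u)|\,du$ are finite.

Assumption 3 is the hypothesis of [3, Theorem 1]. It says that $W^*(-s)=\mathbb Ee^{sW}$ and $\mathcal L_c(s)=\int_0^\infty e^{-su}c(u)\,du$ have overlapping regions of absolute convergence.

Let $V(u,t)$ be the cost incurred up to time $t$ from initial backlog $u$. The value function is
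$$
v(u)=\lim_{t\to\infty}\{\mathbb EV(u,t)-\lambda\bar c\,t\}.\tag{VF}
$$

### II.2 The extended Poisson equation

Following [3], a state is a pair $(u,x)\in\mathbb R\times[0,\infty)$, consisting of a backlog and a service time. Set $c=0$ on $(-\infty,0)$ and
$$
f(u)=c(u)-\bar c\,\mathbf 1_{\{u\ge0\}} .
$$
The free kernel $\hat P$ moves $(u,x)$ to $(u+x-T,X)$. The kernel $P$ of the extended queue does the same, except that it moves to $(0,X_0)$ when $0\le u+x\le T$. By lack of memory,
$$
(P-\hat P)g(u,x)=K(g)\,e^{-\lambda(u+x)}\mathbf 1_{\{u+x\ge0\}},\qquad K(g)=\mathbb Eg(0,X_0)-\mathbb Eg(-T,X).
$$
The extended Poisson equation $g=Pg+f$, called (PE′) in [3], is therefore
$$
g(u,x)=\mathbb E\,g(u+x-T,X)+Ke^{-\lambda(u+x)}\mathbf 1_{\{u+x\ge0\}}+f(u),\tag{PE$_K$}
$$
with $K=K(g)$. We solve (PE$_K$) for every real $K$.

A *solution* is a real Borel function that satisfies the equation at every state, with absolutely convergent expectations. We call it *integrable* if
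$$
\mathbb E|g(u+W,X)|<\infty\quad\text{for almost every }u\in\mathbb R.\tag{I}
$$

## III Closed-form value functions

### III.1 Characterization of the solutions

**Lemma 1 (Stationarity identity).** *Let Assumptions 1 and 3 hold, and let $\varphi:\mathbb R\to\mathbb R$ be Borel. If $\varphi(W)$ and $\varphi(-T)$ are integrable, then so is $\varphi(W+X-T)$, and*
$$
\mathbb E[\varphi(W)-\varphi(W+X-T)]=(1-\rho)\,\mathbb E[\varphi(0)-\varphi(-T)].
$$

Averaging over $W$ thus turns a step $X-T$ of the queue into a purely exponential step, which is undone by one integration. This gives the main result.

**Theorem 1 (Extended Poisson equation).** *Let Assumptions 1–3 hold and let $K\in\mathbb R$. The integrable solutions of* (PE$_K$) *are exactly the functions*
$$
g(u,x)=\hat v(u+x)+c(u)+\bar c\,\mathbf 1_{\{u<0\le u+x\}},\tag{G}
$$
$$
\hat v(u)=\hat v(0)+w(u)-\frac{\lambda\bar c}{1-\rho}\,u\,\mathbf 1_{\{u\ge0\}}+r(u)\,\mathbf 1_{\{u<0\}},\tag{S}
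$$
*where $\hat v(0)$ is an arbitrary constant. The functions $w$ and $r$ are common to all these solutions:*
$$
w(u)=\kappa\int_0^u\mathbb E\,c(t+W)\,dt,\qquad
r(u)=\bar c+\kappa\bar c\,\mathbb E\min(W,-u)-\frac{K}{1-\rho}\,\mathbb P(W<-u).
$$
*The right derivative $\partial_+w$ exists almost everywhere, and*
$$
\int_{-\infty}^{\infty}e^{-su}\,\partial_+w(u)\,du=\frac{\lambda}{1-\rho}\,W^*(-s)\,\mathcal L_c(s).\tag{C}
$$
*This integral converges absolutely on the nonempty set where both transforms on the right do.*

*In particular, every integrable solution $g$ of* (PE′) *has this form, with $K=K(g)$.*

Lemma 1 and Theorem 1 are proved in Appendix A. The next result returns to the physical queue. It is proved in Appendix C and is not needed for Theorem 1.

**Proposition 1 (Value function).** *Let Assumptions 1–3 hold.*

1. *For $u\ge0$, $w(u)$ is the expected cost incurred from backlog $u$ until the queue empties.*
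2. *The mean cost is $\bar c=(c(0)+\mathbb Ew(X_0))/(1+\kappa\mathbb EX_0)$. Every function $g$ of Theorem 1 satisfies $K(g)=K$, and so solves* (PE′).
3. *If* (VF) *has a finite limit at $u=0$, then $v(u)=v(0)+w(u)-\kappa\bar c\,u$ for all $u\ge0$.*

### III.2 Comparison with the printed statement

Read literally, [3, Theorem 1] needs the following three repairs. Appendix B gives a counterexample for each.

*The class of solutions.* The printed theorem speaks of every solution, but some solutions do not have the stated form (Example B.1). Condition (I) excludes nothing to which the original proof or conclusion applies.

To see this, note that any solution can be written $g(u,x)=H(u+x)+f(u)$ with $H$ locally bounded. Suppose that $\int_0^\infty e^{-\theta t}|H(t)|\,dt<\infty$ for some $\theta$ as in Assumption 3. The transform calculation in [3] presupposes this, and the printed conclusion implies it. Then, for every real $b$,
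$$
\int_b^\infty e^{-\theta u}\,\mathbb E|H(u+W+X)|\,du\le\mathbb Ee^{\theta(W+X)}\int_b^\infty e^{-\theta t}|H(t)|\,dt .
$$
Appendix A shows that $\mathbb Ee^{\theta(W+X)}<\infty$ and that $\mathbb E|f(u+W)|<\infty$ almost everywhere. Hence (I) holds.

*The states $u<0\le u+x$.* The last term of (G) is missing in [3], and it is needed (Example B.2). It vanishes at all physical states.

*The common function $r$.* This function is common to all integrable solutions with the same forcing term, that is, with the same $K$. It does change with $K$ (Example B.3).

Two further differences are notational. The free constant $\hat v(0)$ is written $v(0)$ in [3]. Also, the term on the negative half-line appears there both in $g$ and in $\hat v$; taking $r/2$ in each place gives that form.

## IV Value function approximations

Let $y_q=\mathbb EW^q/q!$. Let $\gamma$ be the radius of convergence of $\sum_qy_qs^q=\mathbb Ee^{sW}$, which is denoted $|p_W|$ in [3]. The following is [3, Theorem 2]. A short proof is in Appendix C.

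**Theorem 2 (Taylor series for $w$).** *Let Assumptions 1 and 3 hold. Suppose that $c$ agrees on $[0,\infty)$ with an entire function of order $\varrho$ and type $\sigma$, and consider the series*
$$
\tilde w_k=\kappa\sum_{q\ge0}y_q\,c^{(k+q)}(0),\qquad k\ge0 .
$$

1. *If $\varrho<1$, or if $\varrho=1$ and $\sigma<\gamma$, then each $\tilde w_k$ converges absolutely. For $u\ge0$,*
$$
w(u)=\int_0^u\sum_{k\ge0}\tilde w_k\frac{\xi^k}{k!}\,d\xi=\kappa\int_0^u\sum_{q\ge0}y_q\,c^{(q)}(\xi)\,d\xi .
$$
2. *If $\varrho>1$, or if $\varrho=1$ and $\sigma>\gamma$, then $\tilde w_k$ diverges for every $k$.*

## V Discussion

The variable $u+W$ is the stationary backlog of a queue reflected at level $u$. Averaging the homogeneous equation against its law cancels everything except the boundary term at $u$. This is why uniqueness needs no recurrence theory, and why the sign of $u$ plays no role. The transform (C) remains useful for computing $w$ in examples, as in [3], but the characterization of the solutions requires no inversion.

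## References

1. Asmussen, S.: *Applied Probability and Queues*, 2nd edn. Springer (2003)
2. Asmussen, S., Bladt, M.: Poisson's equation for queues driven by a Markovian marked point process. Queueing Syst. **17**, 235–274 (1994)
3. Bilenne, O.: Dispatching to parallel servers: solutions of Poisson's equation for first-policy improvement. arXiv:1803.10688 (numbering follows the version with this title)
4. Boas, R.P.: *Entire Functions*. Academic Press (1954)
5. Boyarchenko, S., Levendorskiĭ, S.: Efficient inverse Z-transform and pricing barrier and lookback options with discrete monitoring. arXiv:2207.02858 (2022)
6. Corless, R.M., Gonnet, G.H., Hare, D.E.G., Jeffrey, D.J., Knuth, D.E.: On the Lambert W function. Adv. Comput. Math. **5**, 329–359 (1996)
7. Glynn, P.W.: Poisson's equation for the recurrent M/G/1 queue. Adv. Appl. Probab. **26**, 1044–1062 (1994)
8. Glynn, P.W., Jacobovic, R., Mandjes, M.: Moments of polynomial functionals of spectrally positive Lévy processes. arXiv:2310.11137 (2023)
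9. Glynn, P.W., Meyn, S.P.: A Liapounov bound for solutions of the Poisson equation. Ann. Probab. **24**, 916–931 (1996)
10. Hyytiä, E., Righter, R., Virtamo, J., Viitasaari, L.: On value functions for FCFS queues with batch arrivals and general cost structures. Perform. Eval. **138**, 102083 (2020)
11. Jonckheere, M., Shneer, S.: A distributional equation approach to front propagation. arXiv:2604.16956 (2026)
12. Lindley, D.V.: The theory of queues with a single server. Proc. Cambridge Philos. Soc. **48**, 277–289 (1952)
13. Welch, P.D.: On a generalized M/G/1 queuing process in which the first customer of each busy period receives exceptional service. Oper. Res. **12**, 736–752 (1964)

## Appendix A Characterization of the solutions

**Proof (Lemma 1).** Let $Z=W+X-T$ and $p=\mathbb P(Z\le0)$. Pointwise,
$$
\varphi(Z^+)-\varphi(Z)=[\varphi(0)-\varphi(Z)]\,\mathbf 1_{\{Z\le0\}}.
$$
By (L), $Z^+$ is distributed as $W$. By lack of memory, $Z$ given $Z\le0$ is distributed as $-T$. So $\varphi(Z)$ is integrable, and taking expectations gives the identity with $p$ in place of $1-\rho$. The choice $\varphi(t)=t$ gives $1/\lambda-\mathbb EX=p/\lambda$, that is, $p=1-\rho$. ∎

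**Proof (Theorem 1).** Fubini's theorem and the substitution $t=u+W$ give
$$
\int_{-\infty}^\infty e^{-su}\,\mathbb E\,c(u+W)\,du=\mathbb Ee^{sW}\int_0^\infty e^{-st}c(t)\,dt
$$
whenever the right side converges absolutely. Applied to $|c|$ at $s=\theta$, this shows that $\mathbb E|c(u+W)|$ is locally integrable in $u$. Hence $w$ is well defined, $w'(u)=\kappa\mathbb E\,c(u+W)$ almost everywhere, and (C) holds.

*Existence.* Put
$$
\Phi(y)=K\mathbf 1_{\{y\ge0\}}+\lambda\int_0^yf(t)\,dt,\qquad h(y)=\frac{\mathbb E\,\Phi(y+W)}{1-\rho},\qquad g_0(u,x)=h(u+x)+f(u).
$$
The function $\Phi$ vanishes on $(-\infty,0)$. By Assumption 3, $|\Phi(y)|$ and $|h(y)|$ are at most a constant times $e^{\theta y}$. Lemma 1 with $\varphi=\Phi(y+\cdot)$ gives
$$
\begin{aligned}
h(y)-\mathbb Eh(y-T+X)&=\mathbb E[\Phi(y)-\Phi(y-T)]\\
&=K\,\mathbb P(0\le y<T)+\lambda\int_0^\infty f(y-t)\,\mathbb P(T>t)\,dt\\
&=Ke^{-\lambda y}\mathbf 1_{\{y\ge0\}}+\mathbb Ef(y-T).
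\end{aligned}\tag{A.1}
$$
At $y=u+x$, this is (PE$_K$) for $g_0$. Condition (I) holds because $\mathbb E|f(u+W)|<\infty$ almost everywhere and, by (L), $\mathbb Ee^{\theta(W+X)}\le\mathbb Ee^{\theta W}/\mathbb Ee^{-\theta T}<\infty$.

*Uniqueness.* Let $d$ be the difference of two integrable solutions. Then $d(u,x)=H(u+x)$, where $H(y)=\mathbb Ed(y-T,X)$. Put $D(u)=\mathbb Ed(u,X)$, with $D=0$ on the null set where this expectation does not converge absolutely. Then
$$
H(y)=\mathbb ED(y-T)=\lambda e^{-\lambda y}\int_{-\infty}^ye^{\lambda t}D(t)\,dt,
$$
with absolute convergence. So $H$ is locally absolutely continuous, and $H'=\lambda(D-H)$ almost everywhere.

By (I), $D(u+W)$ is integrable for almost every $u$, so Lemma 1 applies to $\varphi=D(u+\cdot)$. The left side of its identity vanishes, because
$$
\mathbb ED(u+W)=\mathbb Ed(u+W,X)=\mathbb EH(u+W+X)=\mathbb ED(u+W+X-T).
$$
The right side is $(1-\rho)(D(u)-H(u))$. Hence $H'=0$ almost everywhere, and $d$ is constant. The integrable solutions are thus exactly the functions $g_0+\text{constant}$.

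*Explicit form.* Take expectations in
$$
\Phi(y+W)-\Phi(W)=\lambda\int_0^yc(t+W)\,dt-\lambda\bar c\max(y,-W)-K\mathbf 1_{\{W<-y\}}.
$$
This shows that $h(y)-h(0)$ equals $w(y)-\kappa\bar c\,y$ for $y\ge0$, and $w(y)+r(y)-\bar c$ for $y<0$. So, up to an additive constant, $h(y)=\hat v(y)+\bar c\,\mathbf 1_{\{y\ge0\}}$ with $\hat v$ as in (S). Substituting into $h(u+x)+f(u)$ gives (G). ∎

## Appendix B Examples

In all three examples, $X=X_0=1$ and $\lambda<1$, so that Assumptions 1–3 hold for bounded costs.

**Example B.1 (A solution that is not integrable).** Let $c=0$. The equation $\lambda e^s=\lambda+s$ has infinitely many complex roots, since $z=-\lambda-s$ turns it into Lambert's equation $ze^z=-\lambda e^{-\lambda}$ [6]. At most two roots are real, and $\lambda e^{\Re s}=|\lambda+s|$. Hence some nonreal root has $\Re s>0$. For this root, put
$$
g(u,x)=\Im\big(e^{s(u+x)}/s\big).
$$
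Since $\mathbb Ee^{s(X-T)}=1$, we have $\hat Pg=g$. Also $K(g)=\Im((e^s-1)/s)=\Im(1/\lambda)=0$. So $g$ solves (PE′). It is not constant on nonnegative backlogs, although $w=0$ and $\bar c=0$.

**Example B.2 (The last term of (G)).** Let $c=\mathbf 1_{[0,\infty)}$. Then $\bar c=1$ and $f=0$, so $g=0$ solves (PE′). The printed formula asserts that $g(u,x)=\hat v(u+x)+c(u)$ whenever $u+x\ge0$. At $(0,1)$ this gives $\hat v(1)=-1$, while at $(-1,2)$ it gives $\hat v(1)=0$.

**Example B.3 (Dependence of $r$ on $K$).** Let $c=0$ and $g(u,x)=\mathbb P(u+x+W<0)$. By Theorem 1, $g$ solves (PE$_K$) with $K=-(1-\rho)$. Moreover, $K(g)=-\mathbb P(W+X-T<0)=K$. Thus $g$ and $0$ are both bounded solutions of (PE′). They agree when $u+x\ge0$ and differ when $u+x<0$, so they cannot share the same $r$.

## Appendix C Remaining proofs

**Proof (Proposition 1).** (1) For a cost $\varphi$ vanishing on $(-\infty,0)$, write $w_\varphi(u)=\kappa\int_0^u\mathbb E\varphi(t+W)\,dt$. First let $\varphi\ge0$ be bounded with bounded support. Apply (A.1) with $K=0$ and with $\varphi$ in place of $f$. Then $h=h(0)+w_\varphi$ is bounded, and
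$$
h(u)=\mathbb E[\varphi(u-T)+h(u-T+X)].
$$
For $u\ge0$, the event $T\ge u$ contributes $\mathbb P(T\ge u)h(0)$, by lack of memory. Hence
$$
w_\varphi(u)=\mathbb E\big[\varphi(u-T)+w_\varphi(u-T+X);\ T<u\big].
$$
Iterate this relation $n$ times. The remainder is at most $\sup|w_\varphi|$ times the probability that the first $n$ arrivals all find the server busy. This probability tends to zero because $\rho<1$. So $w_\varphi(u)$ is the expected $\varphi$-cost until the queue empties. Monotone convergence extends this to every $\varphi\ge0$. Linearity extends it to $c$, since $w_{|c|}$ is finite.

(2) We use the cycle formula for regenerative processes [1, Chapter VI]: a stationary mean is the expected sum over one cycle divided by the expected cycle length. Here a cycle starts with each job that finds the server idle. By (1), for $\varphi\ge0$,
$$
\mathbb E\varphi(\tilde W)=\frac{\varphi(0)+\mathbb Ew_\varphi(X_0)}{1+\kappa\mathbb EX_0}.
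$$
Taking $\varphi=|c|$ shows that $\mathbb Ew_{|c|}(X_0)<\infty$, and linearity gives the formula for $\bar c$. Using (PE$_K$) at $(0,0)$, we obtain
$$
K(g)-K=\mathbb Eg(0,X_0)-g(0,0)+f(0)=\mathbb Ew(X_0)-\kappa\bar c\,\mathbb EX_0+c(0)-\bar c=0 .
$$

(3) Let $m(t)=\mathbb EV(0,t)-\lambda\bar c\,t$. On average at most $\lambda t$ busy periods begin by time $t$, and each has the same finite expected absolute cost. So $m$ is locally bounded. Since it converges, it is bounded.

Let $\tau$ be the time to empty from backlog $u$. The expected number of arrivals before $\tau$ is $\lambda\mathbb E\tau$, which equals $\kappa u$ by (1). The strong Markov property gives
$$
\mathbb EV(u,t)-\lambda\bar c\,t=\mathbb E[V(u,\tau\wedge t)-\lambda\bar c\,(\tau\wedge t)]+\mathbb E[m(t-\tau);\ \tau<t].
$$
By dominated convergence, this tends to $w(u)-\kappa\bar c\,u+v(0)$. ∎

**Proof (Theorem 2).** We use the classical formula for the exponential type of an entire function [4, Chapter 2]:
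$$
L:=\limsup_{n\to\infty}|c^{(n)}(0)|^{1/n}=\limsup_{R\to\infty}\frac1R\log\max_{|z|=R}|c(z)| ,
$$
where $c$ now denotes the entire function, which we may assume is nonzero. Thus $L<\gamma$ in case (1). In case (2), either $L=\infty$ or $L=\sigma>\gamma$.

(1) Choose $\beta\in(L,\gamma)$ and $C$ such that $|c^{(n)}(0)|\le C\beta^n$ for all $n$. For $\xi\ge0$, the series
$$
c(\xi+W)=\sum_{k,q\ge0}c^{(k+q)}(0)\,\frac{\xi^k}{k!}\,\frac{W^q}{q!}
$$
is dominated by the integrable variable $Ce^{\beta(\xi+W)}$. Take expectations, sum in either order, and integrate over $[0,u]$.

(2) For $0<s<\gamma$, Lemma 1 with $\varphi(t)=e^{st}$ rearranges to
$$
\sum_{q\ge0}y_qs^q=\Big(1-\sum_{j\ge1}a_js^j\Big)^{-1},\qquad a_j=\frac{\kappa\,\mathbb EX^{j+1}}{(j+1)!}>0 .
$$
So $y_q$ is the sum of $a_{j_1}\cdots a_{j_m}$ over all compositions $q=j_1+\dots+j_m$. Concatenating compositions gives $y_{p+q}\ge y_py_q>0$. By Fekete's lemma, $y_q^{1/q}$ has a positive limit, which is $1/\gamma$ by the Cauchy–Hadamard formula. In particular, $\gamma<\infty$. Therefore, for every $k$,
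$$
\limsup_{q\to\infty}|y_q\,c^{(k+q)}(0)|^{1/q}=L/\gamma>1,
$$
and the terms of $\tilde w_k$ are unbounded. ∎
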